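# A Value-Set Dichotomy for EQ1 Allocation of Additive Goods and Chores

Claude

*Autonomous unpublished manuscript*

## Abstract

When agents disagree on which items are goods and which are chores, an allocation that is *equitable up to one item* (EQ1) need not exist. Hosseini and Sethia showed that deciding existence is weakly NP-complete, gave algorithms for several problems with the symmetric values $\{-1,0,1\}$, and asked about the ternary values $\{-\alpha,0,\beta\}$. We classify the decision problem for additive valuations over every fixed finite set $W$ of integers containing both signs. It is solvable in polynomial time if $W\subseteq\{-\alpha,0,\beta\}$ with $\beta/\alpha\in\{\frac12,1,2\}$, and it is strongly NP-complete for every other $W$. Adding Pareto optimality moves the boundary: for $\{-\alpha,0,\beta\}$ with coprime $\alpha,\beta$, the problem is polynomial if $\alpha\le2$ and strongly NP-complete if $\alpha\ge3$. In contrast, normalized ternary valuations need no symmetry. For all $\alpha$ and $\beta$, they admit an efficiently computable allocation that is equitable up to any nonzero item.

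## 1 Introduction

A duty that one member of a team enjoys may be a burden to another. When such items are divided, *equitability* asks that all agents obtain the same utility from their own bundles. Indivisibility makes this too demanding, so one allows each inequality to be resolved by removing some item (EQ1) or any item (EQX).

For additive valuations with only goods or only chores, EQ1 allocations always exist [9, 10, 12]. For mixtures they may not, and deciding existence is weakly NP-complete [13]. The reduction behind this result starts from Partition and needs large numbers. It does not cover agents who rate items on a fixed scale, such as "like, neutral, dislike". Even on such a scale, existence depends on how the agents' chores overlap.

**Example 1.1.** There are six items $d_1,\dots,d_4,o_1,o_2$. David values every item at $-1$. Alice, Bob and Clara value every item at $2$, with two exceptions.

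Suppose first that Alice values both $o_1$ and $o_2$ at $-1$. Giving $\{d_1,d_2,o_1,o_2\}$ to Alice, $d_3$ to Bob and $d_4$ to Clara is EQ1.

Suppose instead that Alice values $o_1$ at $-1$ and Bob values $o_2$ at $-1$. If David holds $h$ items, EQ1 bounds every utility by $2-h$. Clara has no chores, so $h\le2$. For $h=0,1,2$, at most $3,3,2$ of the items $d_k$ can be placed, respectively. Hence no allocation is EQ1.

Here two chores offset a good only if one agent dislikes both. Forming such pairs is a matching problem, while forming triples is NP-hard. We show that this distinction determines the complexity of EQ1 for ternary valuations.

### 1.1 Our Contributions

Table 1 summarizes the results. Valuations are additive, all items must be allocated, and the number of agents is part of the input.

| Item values | Deciding EQ1 | Deciding EQ1+PO | EQX$^+_-$ if normalized |
|---|---|---|---|
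| $\{-1,0,1\}$ | P (Thm 3.6) | P [13] | exists [13] |
| $\{-1,0,2\}$, $\{-2,0,1\}$ | P (Thm 3.6) | P (Thm 5.2) | exists (Thm 4.1) |
| $\{-\alpha,0,\beta\}$, $\alpha\le2$, $\beta\ge3$ | NP-c (Thm 3.2) | P (Thm 5.2) | exists (Thm 4.1) |
| $\{-\alpha,0,\beta\}$, $\alpha\ge3$ | NP-c (Thm 3.2) | NP-c (Thm 5.1) | exists (Thm 4.1) |
| both signs, at least three nonzero values | NP-c (Thm 3.3) | not classified | fails for some sets [2] |

*Table 1: Here $\alpha$ and $\beta$ are coprime. EQX$^+_-$ is EQX with removals restricted to nonzero items. All hardness results are strong, and none uses the value $0$.*

**EQ1 allocations.** Our main result (Theorem 3.1) classifies the EQ1 existence problem for every finite set of integer values containing both signs. Two values, such as $\{-1,3\}$ or $\{-2,3\}$, already give strong NP-completeness. The values $\{-1,1\}$ of the non-existence example in [13] are on the tractable side. Unless P = NP, tractability extends beyond symmetric values only to the ratio two.

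The algorithm rests on a structural fact: a greedy procedure with swaps can get stuck only on copies of a single item. Once that item is known, weighted matching decides the instance. The algorithm also maximizes egalitarian welfare among EQ1 allocations.

**Normalized valuations.** For every $\{-\alpha,0,\beta\}$, an EQX$^+_-$ allocation exists whenever the agents agree on the sign of the grand bundle (Theorem 4.1). This removes the assumption $\alpha=\beta$ from the EQX results of [13].

**Efficiency.** The algorithm of [13] for EQ1 with Pareto optimality (PO) covers $\{-1,0,1\}$. Unless P = NP, polynomial-time solvability extends to coprime $\{-\alpha,0,\beta\}$ exactly when $\alpha\le2$ (Theorems 5.1 and 5.2). Thus, for $\{-1,3\}$, deciding EQ1 is NP-complete while deciding EQ1+PO is polynomial.

### 1.2 Related Work

**Equitability for mixtures.** The closest work is that of Hosseini and Sethia [13], who ask about the existence and computation of EQ1 allocations for asymmetric ternary valuations. Hosseini, Vishwa Prakash, Sethia and Yadav [14] later showed that EQ1 allocations exist and can be found efficiently for a class containing all additive valuations, provided the agents agree on the sign of the grand bundle. We settle the decision problem without this assumption. Under the assumption, we strengthen EQ1 to EQX$^+_-$ for ternary values. Barman et al. [2] proved that deciding EQX existence is strongly NP-hard when values are unrestricted. For EQ1+PO with unrestricted values, strong NP-hardness appears in [9, 13].

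**Few item values.** Classifications by value set are known for makespan [15], Nash welfare [1, 8] and egalitarian welfare [4, 8, 16]. The ratio two is also the tractable case of makespan with two processing times [15]. Our EQ1+PO boundary coincides with that of egalitarian welfare for $\{-\alpha,0,\beta\}$, due to Cousins et al. [4] and Vu et al. [16]. Our EQ1 boundary differs from it.

**Techniques.** Our reductions use the divisibility argument of [1, 15] and the dummy-item gadget of [3, 15]. We add agents that control the common utility level, which EQ1 does not prescribe. The matching gadget in the appendix is a variant of standard parity gadgets, and similar ones compute chore capacities in [16]. In egalitarian maximization for ternary mixtures, each item can go to an agent who values it most. EQ1 may require giving one agent's good to another agent as a chore, and it bounds utilities from both sides.

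## 2 Preliminaries

**Setting.** An instance has agents $[n]$, a set $O$ of $m$ items, and additive valuations with $v_i(o)\in W$ for a fixed finite set $W\subset\mathbb Z$. An item is a *good* for $i$ if $v_i(o)>0$ and a *chore* for $i$ if $v_i(o)<0$. An item is *optional* if some agent values it at $0$, and *mandatory* otherwise. An optional item can be *discarded* by giving it to such an agent.

An allocation $A=(A_1,\dots,A_n)$ partitions $O$, while a partial allocation may leave items unallocated. We write $u_i=v_i(A_i)$. Throughout, $\alpha$ and $\beta$ are positive integers.

**Equitability.** An allocation is EQ1 if, whenever $u_i<u_j$, either $u_i\ge u_j-v_j(g)$ for some good $g\in A_j$, or $u_i-v_i(c)\ge u_j$ for some chore $c\in A_i$. It is EQX$^+_-$ if, whenever $u_i<u_j$, these inequalities hold for all goods in $A_j$ and all chores in $A_i$. When $0\notin W$, this is EQX as defined in [13]. It implies EQ1, because $u_i<u_j$ forces $u_j>0$ or $u_i<0$.

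Both properties are preserved when all values are multiplied by a common nonzero constant, including $-1$. In an EQ1 allocation, any two utilities differ by at most $\max_{w\in W}|w|$.

**Efficiency.** An allocation is PO if no other allocation makes some agent better off and no agent worse off. Its egalitarian welfare is $\min_i u_i$.

**Normalization.** An instance is *normalized* if $v_i(O)$ is the same for all $i$. Sections 3 and 5 make no such assumption.

**Decision problems.** EQ1($W$) and EQ1+PO($W$) ask whether an instance with values in $W$ has an allocation with the named properties. Since $W$ is fixed, NP-hardness is automatically strong. We use the NP-completeness of $k$-dimensional perfect matching, and hence of exact cover by $k$-sets, for each fixed $k\ge3$. The case $k=3$ is in [11], and larger $k$ follows by duplicating a coordinate.

## 3 EQ1 Allocations

**Theorem 3.1.** *Let $W$ be a finite set of integers with a positive and a negative element. If $W\subseteq\{-\alpha,0,\beta\}$ with $\beta/\alpha\in\{\frac12,1,2\}$, then EQ1($W$) is in P. Otherwise it is NP-complete.*

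Membership in NP is clear. Up to scaling and negation, every set in the second case either contains $\{-\alpha,\beta\}$ with coprime $\alpha<\beta$ and $\beta\ge3$, or contains two positive values and a negative one. The theorem therefore follows from Theorems 3.2, 3.3 and 3.6.

**Theorem 3.2.** *If $\alpha<\beta$ are coprime and $\beta\ge3$, then EQ1($\{-\alpha,\beta\}$) is NP-complete.*

*Proof.* We reduce from exact cover by $\beta$-sets. Let the universe have $\beta q$ elements, and let the sets be $S_1,\dots,S_t$. By duplicating sets, we may assume $t>\beta$. Create a set-agent for each set, one guard, an item for each element, and $t+\alpha q$ dummy items. Table 2 gives the values.

| | elements of $S_k$ | other elements | dummy items |
|---|---|---|---|
| set-agent $k$ | $-\alpha$ | $\beta$ | $\beta$ |
| guard | $-\alpha$ | $-\alpha$ | $-\alpha$ |

*Table 2: The instance for Theorem 3.2.*

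**Forward Direction.** Given an exact cover, give each of its $q$ agents her $\beta$ elements and $\alpha+1$ dummies. Give every other set-agent one dummy. All items are used, every set-agent has utility $\beta$, and the guard has nothing. This allocation is EQX.

**Reverse Direction.** Take an EQ1 allocation in which the guard holds $h$ items. Let set-agent $k$ hold $x_k$ dummies and $y_k$ elements of $S_k$. Her other items are goods, and utilities differ by at most $\beta$. Hence
$$\beta x_k-\alpha y_k\le u_k\le\beta-\alpha h.$$
We have $\sum_k x_k\ge t+\alpha q-h$ and $\sum_k y_k\le\beta q$, so summing gives
$$t\beta-\beta h\;\le\;\sum_k(\beta x_k-\alpha y_k)\;\le\;t\beta-t\alpha h.$$
Since $t\alpha>\beta$, we get $h=0$, and all these inequalities are tight. Thus $\sum_k y_k=\beta q$, and $\beta(x_k-1)=\alpha y_k$ for every $k$. Coprimality gives $y_k\in\{0,\beta\}$. The sets with $y_k=\beta$ form an exact cover. ∎

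**Theorem 3.3.** *For all positive integers $c$ and $s<b$, EQ1($\{-c,s,b\}$) is NP-complete.*

*Proof.* Let $r=\lceil b/s\rceil\ge2$. We reduce from $(r+1)$-dimensional perfect matching, with parts $V_0,\dots,V_r$ of size $q$ and with $t$ tuples. We may assume that each $w\in V_0$ lies in $d(w)\ge1$ tuples.

Create an item for each element of $V_1\cup\dots\cup V_r$, and $d(w)-1$ dummy items of type $w$ for each $w\in V_0$. Let $m_0$ be the number of these items, and put $K=t(m_0b+b+c)+1$. Add $2K$ extra items, and $K$ extra agents who value every item at $b$.

Finally, create an agent for each tuple $(w,w_1,\dots,w_r)$. She values $w_1,\dots,w_r$ at $s$, the dummies of type $w$ at $b$, and all other items at $-c$.

**Forward Direction.** Given a perfect matching, give each of its agents her $r$ elements. Give every other tuple-agent a dummy of her type, and every extra agent two extra items. Nobody holds a chore, all utilities are at least $b$, and removing any item leaves its owner with at most $b$. This allocation is EQX.

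**Reverse Direction.** Take an EQ1 allocation. Extra agents have nonnegative utility, so each tuple-agent has utility at least $-(b+c)$. Her goods are worth at most $m_0b$, so she holds at most $m_0b+b+c$ extra items. The extra agents therefore hold more than $K$ items, and one of them has utility at least $2b$.

Compare any tuple-agent with this agent. Either her utility is at least $b$, or it becomes at least $2b$ after one chore is removed. In both cases her goods are worth at least $b$. Since $(r-1)s<b$, she holds a dummy of her type or all $r$ of her elements.

For each $w\in V_0$, some tuple containing $w$ has no dummy of type $w$, and so holds all its elements. These $q$ tuples are disjoint and form a perfect matching. ∎

Both forward directions produce EQX allocations. Hence, for every hard $W$, it is NP-hard even to distinguish instances with an EQX allocation from instances with no EQ1 allocation.

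### 3.1 Ratios One and Two

We first express EQ1 as a condition on individual bundles. Suppose $W\subseteq\{-\alpha,0,\beta\}$ with $\alpha\le\beta$. For an integer $L$, call a bundle *$L$-admissible* for its owner if it contains a good and has utility in $[L,L+\beta]$, or contains no good and has utility in $[L,L+\alpha]$. An allocation is $L$-admissible if all its bundles are.

**Lemma 3.4.** *For such $W$, every $L$-admissible allocation is EQ1, and every EQ1 allocation is $L$-admissible for $L=\min_i u_i$.*

*Proof.* Let $u_i<u_j$ in an $L$-admissible allocation. If $j$ holds a good, then $u_j-\beta\le L\le u_i$. Otherwise $u_i<u_j\le0$, so $i$ holds a chore, and $u_i+\alpha\ge L+\alpha\ge u_j$.

Conversely, compare an agent $j$ with a poorest agent. Removing a chore closes a gap of at most $\alpha$. Removing a good closes a gap of at most $\beta$ and requires that $j$ hold one. ∎

Our algorithms use the following auxiliary *filling problem*. We are given a set $Q$ of items, each *eligible* for a nonempty set of agents, integer lower bounds $\ell_i\ge0$, and an integer $T$. For every agent $i$ and every $\ell_i\le a\le|Q|$, we are also given integers $\lambda_i(a)\le\mu_i(a)$.

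An *assignment* $\sigma$ gives each item of $Q$ to an eligible agent so that each load $a_i$, the number of items given to $i$, is at least $\ell_i$. A *solution* is an assignment together with integers $z_i\in[\lambda_i(a_i),\mu_i(a_i)]$ that sum to $T$. Write $\lambda(\sigma)=\sum_i\lambda_i(a_i)$ and $\mu(\sigma)=\sum_i\mu_i(a_i)$.

A *rounded line* is a function $a\mapsto\lfloor(\gamma a+d)/2\rfloor$ with integers $\gamma\ge0$ and $d$. This includes the corresponding ceilings and all nondecreasing integer linear functions.

**Lemma 3.5 (Filling Lemma).** *Suppose that, for every agent $i$, the function $\mu_i$ is a rounded line, $\lambda_i$ is the maximum of a constant and a rounded line, and $\lambda_i(a+1)\le\mu_i(a)+1$. Then a solution exists if and only if there are assignments $\sigma,\tau$ with $\lambda(\sigma)\le T\le\mu(\tau)$. A solution can be found in polynomial time whenever one exists.*

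The proof is in Appendix A. The two assignments may differ. We will obtain $\sigma$ from a greedy procedure and $\tau$ from an unknown EQ1 allocation.

**Theorem 3.6.** *For values in $\{-1,0,\beta\}$ with $\beta\in\{1,2\}$, one can decide in polynomial time whether an EQ1 allocation exists. If so, one can find an allocation with maximum egalitarian welfare among the EQ1 allocations.*

*Proof.* By Lemma 3.4, it suffices to search for an $L$-admissible allocation for each integer $L\in[-m,\beta m]$, and to return one for the largest successful $L$. Fix $L$ and put
$$x_0=\max\{0,\lceil L/\beta\rceil\},\qquad y_0=\max\{0,-L-1\}.$$
Every admissible bundle has at least $x_0$ goods and at least $y_0$ chores. A bundle with exactly these numbers is admissible.

Given an admissible partial allocation, let $P=\{i:u_i=L\}$ and $R=\{i:u_i>L\}$. Call an item *eligible* for $i\in P$ if it is a good for $i$, and for $i\in R$ if it is a chore for $i$. Adding an eligible item keeps a bundle admissible.

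Call an item *blocked* if it is a chore for everyone in $P$ and a good for everyone in $R$. All blocked items have the same vector of values. A mandatory item that is eligible for nobody is blocked.

> **Algorithm 1: Finding an $L$-admissible allocation**
>
> 1. Use bipartite matching to give each agent exactly $x_0$ goods and $y_0$ chores. If this is impossible, report failure.
> 2. While some mandatory item is unallocated, recompute $P$ and $R$ and apply the first possible rule.
>    - **Add.** Give an unallocated item to an agent for whom it is eligible.
>    - **Swap.** If an agent holds an item that is neither blocked nor eligible for her, replace it with an unallocated blocked item.
>    - **Finish.** Solve the filling problem defined below. Return the resulting allocation, or report failure if there is no solution.
> 3. Discard the unallocated items and return the allocation.

**The loop.** If Add is impossible, every unallocated mandatory item is blocked, so Swap has an item to use. During the loop, agents hold only items they value nonzero. The two items in a swap therefore have the same value to the agent involved. Swaps thus preserve admissibility and the sets $P$ and $R$.

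The number of allocated items never falls, so there are at most $m$ additions. The number of unallocated mandatory items never rises, and a swap that releases an optional item reduces it. A swap that releases a mandatory item is followed by an addition, since that item is not blocked. Hence there are at most $3m$ additions and swaps. It remains to justify Finish.

**The filling problem.** Fix $P$ and $R$ as they are when Finish is reached. Let $T$ be the number of blocked items in $O$, and let $Q$ be the set of items in $O$ that are eligible for someone. Every remaining item is optional.

Put $\ell_i=x_0$ for $i\in P$ and $\ell_i=y_0$ for $i\in R$. For $a\ge\ell_i$, a bundle of $a$ eligible items and $z$ items of the opposite sign is admissible exactly when $\lambda_i(a)\le z\le\mu_i(a)$, where
$$
\begin{aligned}
i\in P:&\qquad \lambda_i(a)=\max\{y_0,\ \beta a-\beta-L\}, & \mu_i(a)&=\beta a-L,\\
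i\in R:&\qquad \lambda_i(a)=\max\{0,\ \lceil (L+a)/\beta\rceil\}, & \mu_i(a)&=\lfloor (L+a)/\beta\rfloor+1.
\end{aligned}
$$
These formulas restate $L\le u_i\le L+\beta$, together with the requirement that the bundle have at least $y_0$ chores. That requirement gives the sharper bound $u_i\le L+1$ for bundles without goods. In both rows $\lambda_i(a+1)=\mu_i(a)$. Since $\beta\le2$, Lemma 3.5 applies.

A solution yields an $L$-admissible allocation: assign $Q$ as prescribed, give $z_i$ blocked items to each agent $i$, and discard the rest.

**Correctness of failure.** Suppose that an $L$-admissible allocation $A^*$ exists. We construct the two assignments required by Lemma 3.5.

Since Add is impossible, the current partial allocation contains all of $Q$. Since Swap is impossible, each agent holds only blocked items and items eligible for her. Restricting it to $Q$ gives an assignment $\sigma$. By admissibility, each agent $i$ holds at least $\lambda_i(a_i)$ blocked items, so $\lambda(\sigma)\le T$.

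Now let $a_i^*$ count the items of $A_i^*$ that are eligible for $i$. Then $a_i^*\ge\ell_i$. The bundle has at most $\mu_i(a_i^*)$ items of the opposite sign, and these include its blocked items. Hence $T\le\sum_i\mu_i(a_i^*)$. Keep these eligible items with their owners, and give the rest of $Q$ to arbitrary eligible agents. Each $\mu_i$ is nondecreasing, so the resulting assignment $\tau$ satisfies $T\le\mu(\tau)$.

By Lemma 3.5, the filling problem has a solution, and the algorithm finds one. ∎

## 4 Normalized Valuations

In Theorem 3.2, the guard dislikes every item. If the agents instead agree on the sign of the grand bundle, the ratio between the two nonzero values no longer matters, even for EQX$^+_-$.

**Theorem 4.1.** *Let all values lie in $\{-\alpha,0,\beta\}$. Suppose that $v_i(O)\ge0$ for all $i$, or that $v_i(O)\le0$ for all $i$. Then an EQX$^+_-$ allocation exists and can be computed in polynomial time. In particular, every normalized $\{-\alpha,\beta\}$ instance has an EQX allocation.*

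*Proof.* By negation, we may assume $\alpha\le\beta$. It suffices to find an allocation with the following property.

$(*)$ Every utility is within $\beta$ of the maximum utility, and every agent holding a chore is within $\alpha$ of it.

**Nonpositive totals.** We use an idea of [14]: before each step, test whether one agent can take the whole set $U$ of unallocated items. Put $f_j=v_j(A_j\cup U)$. We maintain a number $H$ such that all utilities lie in $\{H,H-\alpha\}$ and $f_j\le H$ for all $j$. Initially all bundles are empty and $H=0$.

If some $f_j\ge H-\alpha$, give $U$ to $j$ and stop. All utilities then lie in $[H-\alpha,H]$, so $(*)$ holds.

Otherwise $f_j<H-\alpha$ for all $j$. If nobody has utility $H$, decrease $H$ by $\alpha$. If some agent $p$ has utility $H$, then $v_p(U)<0$, and we give her a chore from $U$. This raises each $f_j$ by at most $\alpha$. Both operations preserve the invariant, and at least every second operation removes an item from $U$.

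**Nonnegative totals.** Let $\ell$ be the largest integer such that all agents can simultaneously receive $\ell$ goods each. Among partial allocations giving each agent $\ell$ or $\ell+1$ goods and nothing else, choose one with the most items. Both steps are flow computations. Some agent $p$ holds only $\ell$ goods.

Let $D$ be the smallest set of agents that contains $p$ and the owner of every allocated item that is a good for a member of $D$. No unallocated item is a good for a member of $D$, since otherwise shifting items along a path would give $p$ another good. So the $g$ items held by $D$ include every item that is a good for some member of $D$.

Now repeat the following step. Discard all unallocated optional items, and stop if nothing remains unallocated. Otherwise every unallocated item is a chore for every member of $D$. Choose a richest agent $r$.

- If $r\in D$, give her an unallocated item.
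- If $r\notin D$, return one of her goods to the unallocated pool.

The second operation is always possible. Agents outside $D$ never receive chores, so if $r$ had no good, the maximum utility would be $0$. Let $h$ be the number of chores given to $D$ so far. Summing utilities over $D$ would give $\beta g-\alpha h\le0$. These $h$ items and some unallocated item are all chores for $p$. Hence
$$v_p(O)\le\beta g-\alpha(h+1)<0,$$
a contradiction.

Each item is returned at most once and given as a chore at most once, so there are at most $2m$ steps. Utilities initially differ by at most $\beta$. This remains true because each step lowers a richest agent's utility by at most $\beta$. An agent holding a chore was richest just before her last chore, her utility has not changed since receiving it, and the maximum never increases. Thus $(*)$ holds. ∎

The theorem does not extend to all sets of three nonzero values. Barman et al. [2] show that the normalized instance with valuations $(1,-1,100)$ and $(-1,1,100)$ has no EQX allocation.

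## 5 EQ1 and Pareto Optimality

With values in $\{-\alpha,0,\beta\}$, an allocation is PO exactly when every item goes to an agent who values it most. Such an allocation maximizes total utility. In any other allocation, moving a misplaced item to an agent who values it most is a Pareto improvement. In particular, EQ1+PO($\{-\alpha,0,\beta\}$) is in NP.

**Theorem 5.1.** *If $\alpha$ and $\beta$ are coprime and $\alpha\ge3$, then EQ1+PO($\{-\alpha,\beta\}$) is NP-complete.*

*Proof.* We reduce from exact cover by $\alpha$-sets, with $\alpha q$ elements and sets $S_1,\dots,S_t$. Create $t$ set-agents and a guard. Create an item for each element, private items $p_1,\dots,p_t$, and $\beta q$ dummy items. Set-agent $k$ values $p_k$ and the elements of $S_k$ at $\beta$. All other values, including all of the guard's, are $-\alpha$.

**Forward Direction.** Give $p_k$ to agent $k$. Give each agent in the exact cover her $\alpha$ elements and $\beta$ dummies. Every set-agent has utility $\beta$ and the guard has nothing, so the allocation is EQX. Each item goes to an agent who values it most, so it is also PO.

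**Reverse Direction.** Take an EQ1+PO allocation. By PO, agent $k$ holds exactly $p_k$, some $x_k$ elements of $S_k$, and some $y_k$ dummies. The guard holds only dummies, say $h$ of them.

The guard's utility is nonpositive, even after removing one of her chores. So EQ1 gives $u_k\le\beta$ for every $k$. On the other hand,
$$\sum_k u_k=t\beta+\beta\alpha q-\alpha(\beta q-h)=t\beta+\alpha h.$$
Hence $u_k=\beta$, that is, $\beta x_k=\alpha y_k$, for every $k$. Coprimality gives $x_k\in\{0,\alpha\}$, and the sets with $x_k=\alpha$ form an exact cover. ∎

The Filling Lemma handles all remaining ternary sets.

**Theorem 5.2.** *For $\alpha\in\{1,2\}$ and every fixed $\beta$, one can decide EQ1+PO($\{-\alpha,0,\beta\}$) in polynomial time and find an EQ1+PO allocation when one exists.*

*Proof.* Let $Q$ be the set of items that are goods for someone. Make each of them eligible for the agents who value it at $\beta$. Let $T$ count the items that are chores for everyone. The PO allocations are exactly those that assign $Q$ to eligible agents, distribute the $T$ common chores arbitrarily, and discard the rest. We encode EQ1 as bounds on the number of chores that can accompany $a$ goods.

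Suppose first that $\beta\ge\alpha$, and try each integer $L\in[-\alpha m,\beta m]$. A bundle with $a$ goods and $z$ chores is $L$-admissible exactly when $a\ge\max\{0,\lceil L/\beta\rceil\}$ and $\lambda(a)\le z\le\mu(a)$, where
$$\lambda(a)=\max\left\{0,\ \left\lceil\frac{-L}{\alpha}\right\rceil-1,\ \left\lceil\frac{\beta a-\beta-L}{\alpha}\right\rceil\right\},\qquad \mu(a)=\left\lfloor\frac{\beta a-L}{\alpha}\right\rfloor.$$
The second term of $\lambda$ expresses the upper bound on utility when $a=0$, and it is then at least the third term. The third term expresses the upper bound when $a\ge1$, and it is then at least the second. In the stated range of $a$, we have $\lambda(a)\le\mu(a)$ and $\lambda(a+1)=\lceil(\beta a-L)/\alpha\rceil\le\mu(a)+1$.

The remaining case is $(\alpha,\beta)=(2,1)$. Apply Lemma 3.4 to the negated instance. An allocation is EQ1 exactly when, for some integer $H\in[-2m,m]$, all utilities lie in $[H-2,H]$ and agents without chores have utility at least $H-1$. For fixed $H$, this means $a\ge\max\{0,H-1\}$ and $\lambda(a)\le z\le\mu(a)$, where
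$$\lambda(a)=\max\{0,\lceil(a-H)/2\rceil\},\qquad\mu(a)=\lfloor(a-H)/2\rfloor+1.$$
Here $\lambda(a)\le\lambda(a+1)=\mu(a)$.

In both cases, Lemma 3.5 solves each of the $O(m)$ filling problems. ∎

## 6 Conclusion

Unless P = NP, EQ1 existence over a fixed finite set of integer values with both signs is tractable exactly when there is one positive value and one negative value, with magnitudes in the ratio one or two. For ternary values, Pareto optimality enlarges the tractable class, and normalization guarantees EQX$^+_-$ at every ratio.

Three questions remain open. First, our reductions also apply to deciding EQX$^+_-$, and this notion coincides with EQ1 for $\{-1,0,1\}$. Among sets with both signs, only the ratio two is therefore unresolved for that problem. Second, we have classified EQ1+PO only for ternary sets. Third, we do not know exactly which larger value sets guarantee EQX$^+_-$ under normalization.

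## Technical Appendix

## A Omitted Details of Section 3

*Proof of Lemma 3.5.* The condition is necessary, since the assignment in a solution can serve as both $\sigma$ and $\tau$.

**From two assignments to a solution.** Suppose $\lambda(\sigma)\le T\le\mu(\tau)$. Starting with $\rho=\sigma$, we move the loads toward those of $\tau$. Draw an arc $\rho(o)\to\tau(o)$ for each item on which $\rho$ and $\tau$ differ.

If the loads differ, some agent $i$ has a larger load in $\rho$ than in $\tau$, so her outdegree exceeds her indegree. There is then a directed path from $i$ to an agent $j$ whose indegree exceeds her outdegree. Reassign the items on this path as in $\tau$, and call the result $\rho'$. The load of $i$ falls by one, the load of $j$ rises by one, and all other loads are unchanged. The lower bounds still hold, because $i$ does not fall below her load in $\tau$.

Let $a$ be the load vector of $\rho$. We have $\lambda_i(a_i-1)\le\lambda_i(a_i)\le\mu_i(a_i)$ and $\lambda_j(a_j+1)\le\mu_j(a_j)+1$. Therefore
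$$\lambda(\rho')\le\mu(\rho)+1.\tag{1}$$
After at most $|Q|$ steps, the loads equal those of $\tau$. Let $\rho$ be the first assignment in this sequence with $\mu(\rho)\ge T$. Then $\lambda(\rho)\le T$, either because $\rho=\sigma$ or by (1) applied to its predecessor. Start with $z_i=\lambda_i(a_i)$ and increase these integers within their intervals until they sum to $T$.

**Finding the two assignments.** It remains to minimize $\sum_i f_i(a_i)$ over all assignments, once for $f_i=\lambda_i$ and once for $f_i=-\mu_i$. Fix an agent, drop her index, and put $\delta_k=f(k)-f(k-1)$. We claim that
$$\delta_k\le\delta_{k+2}.\tag{2}$$
The increments of a rounded line $\psi$ have period two, which proves (2) for $f=-\psi$. For $f=\max\{c,\psi\}$, each increment lies between $0$ and the corresponding increment of $\psi$. If $\delta_k=0$, then (2) is immediate. If $\delta_k>0$, then $\psi(k)>c$, so $f$ agrees with $\psi$ from $k$ onward, and (2) follows from periodicity.

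Let $M=|Q|$. If some lower bound exceeds $M$, there is no assignment. Otherwise build a graph with a vertex for each item and the following gadget for each agent.

- There are slots $1,\dots,M$, each joined with weight $0$ to all items eligible for the agent.
- For $\ell<k<M$, slots $k$ and $k+1$ are joined with weight $\delta_k+\delta_{k+1}$.
- If $\ell<M$, slot $M$ is joined to a new pendant vertex with weight $\delta_M$.

Consider a matching that covers all items and all slots, and suppose the agent receives $a$ items. Slots $1,\dots,\ell$ are adjacent only to items, so $a\ge\ell$. The other $M-a$ slots are covered inside the gadget, and the pendant edge is used exactly when $M-a$ is odd.

By (2), the weights of edges between consecutive slots are nondecreasing in $k$. For given $a$, the gadget's weight is therefore largest when the items occupy slots $1,\dots,a$. It then equals
$$\sum_{k=a+1}^{M}\delta_k=f(M)-f(a).$$
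Every assignment extends to a matching of this form. Hence a maximum-weight matching among those covering all items and slots minimizes $\sum_i f_i(a_i)$. If no such matching exists, there is no assignment.

To enforce coverage, add a sufficiently large constant to an edge's weight for each endpoint that is an item or a slot. A maximum-weight matching in a general graph can be found in polynomial time [5] (see also [6, 7]), which completes the proof. ∎
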